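# Principal feature certificates via the inequalities of Hölder and Jensen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Marzouk and Zahm bound the Amari $\alpha$-divergence, $0<\alpha\le1$, between a target measure and its best ridge approximation, assuming a subspace $\phi$-Sobolev inequality for the reference measure. We give a short proof which applies this hypothesis once and otherwise uses only the inequalities of Hölder and Jensen. It needs no Pythagorean identity, no monotonicity lemma for Beckner functionals, and no Sobolev inequality of order above two. The resulting bound equals theirs for $\alpha\ge1/2$, is stronger for $\alpha<1/2$, and is optimal for every $\alpha$. We also show that the refinement they state for $1/2<\alpha<1$ fails under their hypotheses, and we prove it for strongly log-concave references.

***Keywords—*** Amari $\alpha$-divergences, dimension reduction, Poincaré inequality, ridge approximation, $\phi$-Sobolev inequalities.

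## 1 Introduction

A high-dimensional probability measure is easier to sample when it departs from a tractable reference in only a few directions. Let $\mu$ and $\pi$ be probability measures on $\mathbb R^d$ with $d\pi\propto\ell\,d\mu$, where $\ell\ge0$ is smooth. One looks for a *ridge approximation*
$$
d\widetilde\pi(x)\propto\widetilde\ell(U_r^{\mathsf T}x)\,d\mu(x),\tag{1}
$$
where $U_r\in\mathbb R^{d\times r}$ has orthonormal columns and $\widetilde\ell\ge0$ is a *profile function* on $\mathbb R^r$. Zahm et al. [13] controlled the Kullback–Leibler (KL) error of this approximation through the *diagnostic matrix*
$$
H=\int\nabla\ln\ell\,(\nabla\ln\ell)^{\mathsf T}\,d\pi,
$$
and Cui and Tong [6] did the same for the Hellinger error.

The main theorem of Li, Marzouk and Zahm [11, Theorems 3.5 and 3.7] covers every Amari divergence $D_\alpha$ with $0<\alpha\le1$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, let $U_r$ contain $r$ leading eigenvectors, and let $\pi_\alpha$ be the measure (1) with the optimal profile. Their certificate is
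$$
D_\alpha(\pi\,\|\,\pi_\alpha)\le\mathcal J_\alpha\Big(C^{\rm sub}_{\min\{1/\alpha,\,2\}}(\mu)\sum_{k>r}\lambda_k\Big),\tag{2}
$$
where $C^{\rm sub}$ is a subspace Sobolev constant. Their Theorem 4.3 asserts the same bound with a second loss function $\mathcal J^\flat_\alpha$.

Our contribution is a short proof of (2), and of its version for arbitrary $U_r$, with a loss function $\mathcal J^*_\alpha\le\mathcal J_\alpha$. All three functions equal $t/2$ at $\alpha=1$. For $\alpha<1$, each has the form $\frac{1-K(t)}{\alpha(1-\alpha)}$, with $K$ given below and $x_+=\max\{x,0\}$.

| | $0<\alpha\le1/2$ | $1/2\le\alpha<1$ |
|---|---|---|
| $\mathcal J_\alpha$ | $\big(1-\frac{1-\alpha}{4\alpha}t\big)_+^{\alpha}$ | $\big(1-\frac{1-\alpha}{2}t\big)_+^{\alpha}$ |
| $\mathcal J^\flat_\alpha$ | $\big(1-\frac{(1-\alpha)^2}{2\alpha}t\big)_+^{\alpha/(2-2\alpha)}$ | $\big(1-(1-\alpha)^2t\big)_+^{\alpha/(2-2\alpha)}$ |
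| $\mathcal J^*_\alpha$ | $\big(1-\frac t4\big)_+^{1-\alpha}$ | $\big(1-\frac{1-\alpha}{2}t\big)_+^{\alpha}$ |

The proof in [11] starts from a Pythagorean identity for $D_\alpha$. To reach $\alpha<1/2$, it rewrites the Sobolev inequality in Beckner's form, invokes a lemma of Latała and Oleszkiewicz [9], and transforms back to obtain a new inequality of order $1/\alpha>2$. We leave the functional inequality as it is and change the approximating measure. By Jensen's inequality, the single measure $\pi_{1/2}$ is good enough for all $\alpha\le1/2$. One application of Hölder's inequality then replaces the Pythagorean identity.

The step we keep from [6, 11, 13] is the application of the hypothesis to the conditional measures of $\mu$. For $\alpha\ge1/2$ it is the only estimate needed. It cannot be removed, because for $r=0$ the bound in this range is a restatement of the Sobolev inequality for $\mu$.

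Section 2 identifies the optimal profile, and Section 3 states the bound and its optimality. The complete proof of the bound is in Appendices A.1 and A.2. Section 4 treats $\mathcal J^\flat_\alpha$ and is not used in that proof. Section 5 discusses earlier work.

## 2 Best ridge approximation in $\alpha$-divergence

### 2.1 Notation

**Divergences.** We write $\mu(f)=\int f\,d\mu$ and $\rho=d\pi/d\mu=\ell/\mu(\ell)$. For a probability measure $d\nu=q\,d\mu$ and $0<\alpha<1$, set
$$
A_\alpha(\nu)=\mu\big(\rho^\alpha q^{1-\alpha}\big)=\pi\big((q/\rho)^{1-\alpha}\big),\qquad
D_\alpha(\pi\,\|\,\nu)=\frac{1-A_\alpha(\nu)}{\alpha(1-\alpha)}.\tag{3}
$$
We call $A_\alpha$ the *affinity*. The case $\alpha=1$ is the KL divergence $D_1(\pi\,\|\,\nu)=\mu(\rho\ln(\rho/q))$.

**Conditioning.** Fix $0\le r\le d$ and $U_r$, and let $[U_r,U_\perp]$ be an orthogonal matrix. The affine spaces $\{U_r^{\mathsf T}x=\theta\}$ are the *fibers*. For $X\sim\mu$, let $P$ be the conditional expectation given $U_r^{\mathsf T}X$. It integrates against the conditional measure on each fiber, and $\mu(fq)=\mu((Pf)\,q)$ whenever $f,q\ge0$ and $q$ depends only on $U_r^{\mathsf T}x$. Finally, put
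$$
\mathcal I=\pi\big(|U_\perp^{\mathsf T}\nabla\ln\ell|^2\big)=\mu\big(|U_\perp^{\mathsf T}\nabla\rho|^2/\rho\big).
$$
The gradient of a smooth nonnegative function vanishes at its zeros, and there we read $0/0$ as $0$.

### 2.2 The optimal profile

For $0<\alpha\le1$, define
$$
m_\alpha=\big(P(\rho^\alpha)\big)^{1/\alpha},\qquad z_\alpha=\mu(m_\alpha),\qquad d\pi_\alpha=\frac{m_\alpha}{z_\alpha}\,d\mu .
$$
We have $0<z_\alpha\le1$, since $\mu(m_\alpha^\alpha)=\mu(\rho^\alpha)>0$ and $m_\alpha\le P\rho$ by Jensen's inequality. The measure $\pi_\alpha$ is the one denoted $\pi^{\rm opt}_{\alpha,r}$ in [11].

**Lemma 2.1.** *For $0<\alpha<1$, every probability measure $\widetilde\pi$ of the form (1) satisfies*
$$
A_\alpha(\widetilde\pi)\le A_\alpha(\pi_\alpha)=z_\alpha^\alpha .
$$

The proof is in Appendix A.1.

## 3 The certificate for linear feature maps

### 3.1 The Sobolev hypothesis

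**Definition 3.1** ([5], [11, Definitions 3.1 and 3.3]). Let $\nu$ be a probability measure on a Euclidean space and let $1/2\le a\le1$. We denote by $C_{1/a}(\nu)$ the least $C$ such that every smooth, positive, $\nu$-integrable $h$ satisfies
$$
\nu(h)-\nu(h^a)^{1/a}\le\frac{(1-a)C}{2}\,\nu\Big(\frac{|\nabla h|^2}{h}\Big)\qquad\text{if }a<1,\tag{4}
$$
$$
\nu\Big(h\ln\frac{h}{\nu(h)}\Big)\le\frac C2\,\nu\Big(\frac{|\nabla h|^2}{h}\Big)\qquad\text{if }a=1.\tag{5}
$$
The *subspace constant* $C^{\rm sub}_{1/a}(\mu)$ is the supremum of $C_{1/a}(\nu)$ over the conditional measures $\nu$ of $\mu$ on fibers, for all $0\le r\le d$ and all $U_r$.

These are the $\beta$-Sobolev inequalities of [11] with $\beta=1/a$, written for the test function $f=h^a$. The case $a=1/2$ is the Poincaré inequality $\operatorname{Var}_\nu f\le C\,\nu(|\nabla f|^2)$.

Both inequalities extend to smooth integrable $h\ge0$. Indeed, replacing $h$ by $h+\varepsilon$ can only decrease the right-hand sides. On the left we let $\varepsilon\downarrow0$, using dominated convergence in (4) and Fatou's lemma in (5).

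### 3.2 The upper bound for $0<\alpha\le1$

**Theorem 3.2.** *Let $\pi$ and $\mu$ be probability measures on $\mathbb R^d$ with $d\pi\propto\ell\,d\mu$ and $\ell\ge0$ smooth. Let $U_r$ have orthonormal columns, let $0<\alpha\le1$, and put $a=\max\{\alpha,1/2\}$. If $C^{\rm sub}_{1/a}(\mu)$ and $\mathcal I$ are finite, then*
$$
D_\alpha(\pi\,\|\,\pi_\alpha)\le D_\alpha(\pi\,\|\,\pi_a)\le\mathcal J^*_\alpha\big(C^{\rm sub}_{1/a}(\mu)\,\mathcal I\big).\tag{6}
$$

The proof is in Appendix A.2. The finiteness assumption costs nothing, since the bound is vacuous at an infinite argument.

Appendix B checks that $\mathcal J^*_\alpha\le\mathcal J_\alpha$ for every $\alpha$, and that $\mathcal J^*_\alpha\le\mathcal J^\flat_\alpha$ for $\alpha\le1/2$. Thus (6) contains Theorems 3.5 and 3.7 of [11] in full, and their Theorem 4.3 for $\alpha\le1/2$ and $\alpha=1$. For $\alpha<1/2$ it is informative whenever the argument $t$ is below $4$, whereas $\mathcal J_\alpha$ requires $t<4\alpha/(1-\alpha)$.

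To deduce (2), let $v_1,\dots,v_d$ be orthonormal eigenvectors of $H$. Then
$$
\mathcal I=\operatorname{trace}(U_\perp^{\mathsf T}HU_\perp)=\sum_k\lambda_k\,|U_\perp^{\mathsf T}v_k|^2 .
$$
The weights $|U_\perp^{\mathsf T}v_k|^2$ lie in $[0,1]$ and sum to $d-r$. So, as in [8], the least value of $\mathcal I$ is $\sum_{k>r}\lambda_k$, attained at $U_r=[v_1,\dots,v_r]$. Since $\mathcal J^*_\alpha$ is non-decreasing, these features minimize the bound for all $\alpha$ at once.

### 3.3 Optimality of the loss function

**Proposition 3.3.** *Fix $0<\alpha\le1$ and put $a=\max\{\alpha,1/2\}$. Let $F$ be continuous and non-decreasing on $[0,\infty)$. If $D_\alpha(\pi\,\|\,\pi_\alpha)\le F\big(C^{\rm sub}_{1/a}(\mu)\,\mathcal I\big)$ in every instance of Theorem 3.2, then $F\ge\mathcal J^*_\alpha$.*

The proof, in Appendix A.3, uses two wells joined by a thin bridge.

## 4 The refined bound for $1/2<\alpha<1$

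In this range, Theorem 4.3 of [11] claims more than Proposition 3.3 allows. Its proof rests on [11, Lemma 4.1], which says that (4) implies a refined inequality with the same constant. In the source cited for that lemma [4, Section 2], however, the refined inequality is derived from curvature conditions, not from (4). The following example shows the failure directly.

**Proposition 4.1.** *Let $1/2<\alpha<1$, and choose $b>0$ with $2(1-\alpha)(1+b^2)<1$. Let $\mu$ have density $e^{-x_2}/b$ on $(0,b)\times(0,\infty)$. Take $U_1=(1,0)^{\mathsf T}$ and $\ell(x)=e^{cx_2}$. Then $C^{\rm sub}_{1/\alpha}(\mu)<\infty$, and for all $c<1$ sufficiently close to $1$,*
$$
D_\alpha(\pi\,\|\,\pi_\alpha)>\mathcal J^\flat_\alpha\big(C^{\rm sub}_{1/\alpha}(\mu)\,\mathcal I\big).
$$

The refined bound does hold under a curvature condition, and in particular for Gaussian references.

**Proposition 4.2.** *In the setting of Section 2, suppose that $d\mu\propto e^{-V}dx$ on $\mathbb R^d$, with $V$ smooth and $\nabla^2V\succeq RI_d$ for some $R>0$. Then, for $1/2<\alpha<1$,*
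$$
D_\alpha(\pi\,\|\,\pi_\alpha)\le\mathcal J^\flat_\alpha(\mathcal I/R).
$$

The proofs are in Appendices A.4 and A.5. We claim no novelty for the second. It combines the entropy method of Arnold and Dolbeault [1] with the final step of [11], and is included so that the corrected statement also has a complete proof.

*Remark.* The data-averaged bound [11, Theorem 5.1] is derived from their Theorem 4.3 when $2/3\le\alpha<1$, so that derivation is affected too. Without curvature one can still average the linear bound $\mathcal J^*_\alpha(t)\le t/(2\alpha)$ of Appendix B.

## 5 Connection to earlier work

The idea of applying a functional inequality on fibers to certify (1) comes from [13] for $\alpha=1$ and from [6] for $\alpha=1/2$. The pairing of $D_\alpha$ with the Sobolev inequality of order $1/\alpha$, and with it the estimate (7) below, is due to [11]. Later work sharpens the KL and Hellinger certificates through dimensional inequalities [10], or carries the logarithmic Sobolev and Poincaré bounds to function spaces [2]. We know of no earlier proof for the whole range $0<\alpha\le1$ other than that of [11].

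Our two elementary tools are classical in information theory. Lemma 2.1 is the variational principle behind Sibson's information radius [12]. The Jensen step is the usual proof that the Rényi divergence is non-decreasing in its order [7]. To our knowledge, their use in place of the higher-order Sobolev inequalities is new, as are the optimal bound for $\alpha<1/2$ and Propositions 3.3 and 4.1. The one-dimensional Poincaré estimates in our examples are standard; see [3] for the exponential measure.

## 6 Conclusion

The certificate of Li, Marzouk and Zahm follows from one use of its hypothesis and two elementary inequalities. The argument also shows that a single approximation, the Hellinger-optimal one, satisfies the best possible certificate for every $\alpha\le1/2$. Any further improvement must use more information about $\mu$ or $\ell$ than the product $C^{\rm sub}\,\mathcal I$. We have not determined whether Proposition 4.2 extends to bounded perturbations of $V$ with the constant of [11, Proposition 3.4].

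## A Proofs

### A.1 Proof of Lemma 2.1

The density $q=d\widetilde\pi/d\mu$ depends only on $U_r^{\mathsf T}x$. Conditioning and then applying Hölder's inequality gives
$$
A_\alpha(\widetilde\pi)=\mu\big(m_\alpha^\alpha\,q^{1-\alpha}\big)\le\mu(m_\alpha)^\alpha\,\mu(q)^{1-\alpha}=z_\alpha^\alpha,
$$
with equality for $q=m_\alpha/z_\alpha$. ∎

### A.2 Proof of Theorem 3.2

Put $t=C^{\rm sub}_{1/a}(\mu)\,\mathcal I$. Apply the Sobolev hypothesis on each fiber to $h=\rho$, whose gradient along the fiber is $U_\perp^{\mathsf T}\nabla\rho$, and average over the fibers.

If $\alpha=1$, then $z_1=1$ and the averaged inequality (5) reads $\mu(\rho\ln(\rho/m_1))\le t/2$. This is (6).

If $\alpha<1$, the averaged inequality (4) reads
$$
1-z_a\le\tfrac{1-a}{2}\,t.\tag{7}
$$
Let $k=(1-\alpha)/(1-a)\ge1$. By the second expression for the affinity in (3), Jensen's inequality under $\pi$ gives $A_\alpha(\nu)\ge A_a(\nu)^k$ for every $\nu$. Together with Lemma 2.1 and (7), this yields
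$$
A_\alpha(\pi_\alpha)\ \ge\ A_\alpha(\pi_a)\ \ge\ A_a(\pi_a)^k\ =\ z_a^{ak}\ \ge\ \Big(1-\tfrac{1-a}{2}\,t\Big)_+^{ak}.
$$
The exponent $ak$ equals $\alpha$ when $a=\alpha$, and $1-\alpha$ when $a=1/2$. By (3), this is (6). ∎

### A.3 Proof of Proposition 3.3

For $1/2\le a<1$, Jensen's inequality gives $\nu(h^a)^{1/a}\ge\nu(h^{1/2})^2$. Hence (4) implies
$$
C_{1/a}(\nu)\le\frac{C_2(\nu)}{2(1-a)}.\tag{8}
$$
We take $d=1$ and $r=0$, so that $\pi_\alpha=\mu$ and $C^{\rm sub}_{1/a}(\mu)=C_{1/a}(\mu)$.

**Case $\alpha=1$.** Let $\mu$ be the standard Gaussian, for which $C_1(\mu)=1$ by the Gaussian logarithmic Sobolev inequality. The choice $\ell=e^{cx}$ gives $\mathcal I=c^2$ and $D_1(\pi\,\|\,\mu)=c^2/2$.

**Case $\alpha<1$.** Fix $p\in(0,1)$ and $g_0,g_1\ge0$ with $(1-p)g_0^2+pg_1^2=1$. For $\delta\in(0,1)$, let $\mu$ have the density $w$ equal to $(1-\delta)(1-p)$ on $(-1,0)$, to $\delta$ on $(0,1)$, and to $(1-\delta)p$ on $(1,2)$. Let $M$ be its distribution function.

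Write $f(X)=f(-1)+\int_{-1}^2f'(x)\mathbf 1_{\{X>x\}}\,dx$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\operatorname{Var}_\mu f\le\Big(\int_{-1}^2|f'|\sqrt{M(1-M)}\,dx\Big)^2\le\mu(f'^2)\int_{-1}^2\frac{M(1-M)}{w}\,dx .
$$
Therefore $\limsup_{\delta\to0}\delta\,C_2(\mu)\le p(1-p)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int\chi'^2\,dx\le1+\delta$. Set $\ell=(g_0+(g_1-g_0)\chi)^2$. As $\delta\to0$, we have $\mu(\ell)\to1$ and
$$
\limsup\mathcal I/\delta\le4(g_1-g_0)^2,\qquad A_\alpha(\mu)\to(1-p)g_0^{2\alpha}+pg_1^{2\alpha}.
$$
By (8) and the assumptions on $F$,
$$
F\Big(\frac{2p(1-p)(g_1-g_0)^2}{1-a}\Big)\ge\frac{1-(1-p)g_0^{2\alpha}-pg_1^{2\alpha}}{\alpha(1-\alpha)}.
$$

Now let $\eta\in(0,1)$. If $\alpha\le1/2$, take $p=1-\eta$, $g_0=0$ and $g_1^2=1/p$. If $\alpha>1/2$, take $g_0^2=(1-\eta)/(1-p)$ and $g_1^2=\eta/p$, and let $p\to0$. In both cases we obtain $F(t)\ge\mathcal J^*_\alpha(t)$ at $t=2\eta/(1-a)$. Since $\mathcal J^*_\alpha$ is constant beyond $2/(1-a)$, continuity and monotonicity give the inequality for all $t\ge0$. ∎

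### A.4 Proof of Proposition 4.1

We first show that $C_2^{\rm sub}(\mu)\le4(1+b^2)$. Take a line meeting the half-strip, with unit direction $(v_1,v_2)$ and $v_2\ge0$. In the arclength coordinate $y$, the conditional measure has density $w(y)\propto e^{-v_2y}$ on an interval $(0,L)$, where $L\le b/|v_1|$ and $1/0=\infty$. Put $\kappa=\min\{L,1/v_2\}$. Then
$$
\int_y^Lw\le\kappa\,w(y),\qquad\kappa^2=\kappa^2v_1^2+\kappa^2v_2^2\le b^2+1 .
$$
For smooth $f$, the function $g=f-f(0)$ satisfies $g(y)^2\le2\int_0^y|gg'|$. For finite $T\le L$, Fubini's theorem then gives
$$
\int_0^Tg^2w\le2\kappa\int_0^T|gg'|\,w\le2\kappa\Big(\int_0^Tg^2w\Big)^{1/2}\Big(\int_0^Tg'^2w\Big)^{1/2}.
$$
Dividing and letting $T\uparrow L$ shows that the Poincaré constant on this line is at most $4\kappa^2\le4(1+b^2)$. The measure $\mu$ itself is the product of its horizontal and vertical conditionals, so subadditivity of the variance gives the same bound for $r=0$. By (8),
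$$
C^{\rm sub}_{1/\alpha}(\mu)\le t_0:=\frac{2(1+b^2)}{1-\alpha}.
$$

For $0<c<1$ we have $\rho=(1-c)e^{cx_2}$ and $\mathcal I=c^2<1$. The choice of $b$ gives $(1-\alpha)^2t_0<1$. Hence, uniformly in $c$,
$$
\mathcal J^\flat_\alpha\big(C^{\rm sub}_{1/\alpha}(\mu)\,\mathcal I\big)\le\mathcal J^\flat_\alpha(t_0)<\frac1{\alpha(1-\alpha)}.
$$
On the other hand, $m_\alpha$ is constant, so $\pi_\alpha=\mu$ and
$$
A_\alpha(\pi_\alpha)=\frac{(1-c)^\alpha}{1-\alpha c}\longrightarrow0\qquad\text{as }c\uparrow1 .
$$
Thus $D_\alpha(\pi\,\|\,\pi_\alpha)\to1/(\alpha(1-\alpha))$, which proves the claim. ∎

For example, take $\alpha=3/4$, $b^2=1/2$ and $c=1-10^{-4}$. The refined bound would force an affinity of at least $1/8$, while the true affinity is below $1/250$.

### A.5 Proof of Proposition 4.2

We may assume $r<d$ and $\mathcal I<\infty$. Put $\beta=1/\alpha\in(1,2)$ and $s=2(1-\alpha)\in(0,1)$. Let $\nu$ be the normalized restriction of a conditional measure to a ball in its fiber. All spatial derivatives below are taken along the fiber, where $\nabla^2V\succeq RI$ still holds.

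Given a smooth $h>0$, let $u$ solve $\partial_\tau u=\mathcal Lu:=\Delta u-\nabla V\cdot\nabla u$ in the ball, with Neumann boundary condition and initial value $h^\alpha$. By standard linear parabolic theory, $u$ is smooth up to the boundary for $\tau>0$ and stays between the extreme values of $h^\alpha$. It tends to $h^\alpha$ in $H^1$ as $\tau\to0$, and to $\nu(h^\alpha)$ in $L^2$ as $\tau\to\infty$.

Set $\Phi=u^{\beta-2}|\nabla u|^2$, $E=\nu(u^\beta)$ and $G=\nu(\Phi)$. Integration by parts gives $E'=-\beta(\beta-1)G$, and the chain rule gives
$$
(\mathcal L-\partial_\tau)\Phi=2u^{\beta-2}\Big(\Big\|\nabla^2u+(\beta-2)\frac{\nabla u\nabla u^{\mathsf T}}{u}\Big\|_{\rm F}^2+\nabla u^{\mathsf T}\nabla^2V\,\nabla u\Big)+(\beta-1)(2-\beta)\frac{\Phi^2}{u^\beta}.
$$
On a boundary sphere of radius $\varrho$, the Neumann condition implies $\partial_n\Phi=-2\Phi/\varrho\le0$, so $\nu(\mathcal L\Phi)\le0$. Also $\nu(\Phi^2/u^\beta)\ge G^2/E$ by Cauchy–Schwarz. Since $(2-\beta)/\beta=1-s$, we obtain
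$$
G'\le-2RG+(1-s)\,GE'/E .
$$
This says that $e^{2R\tau}GE^{s-1}$ is non-increasing. Integrating $-(E^s)'=2(\beta-1)^2GE^{s-1}$ over $\tau>0$ therefore gives
$$
E(0)^s-E(\infty)^s\le\frac{(\beta-1)^2}{R}\,G(0)E(0)^{s-1}.
$$
After multiplication by $E(0)^{1-s}$, this reads
$$
\nu(h)\le\nu(h)^{1-s}\,\nu(h^\alpha)^{s/\alpha}+\frac{(1-\alpha)^2}{R}\,\nu\Big(\frac{|\nabla h|^2}{h}\Big).
$$

Take $h=\rho+\varepsilon$ and let $\varepsilon\downarrow0$. Then let the ball increase to the whole fiber, using monotone convergence. Averaging over the fibers and applying Hölder's inequality, we find
$$
1-\frac{(1-\alpha)^2}{R}\,\mathcal I\le\mu\big(m_1^{1-s}m_\alpha^s\big)\le z_\alpha^s .
$$
Since $A_\alpha(\pi_\alpha)=z_\alpha^\alpha$, the claim follows from (3). ∎

## B Comparison of the loss functions

Let $\alpha\le1/2$. Bernoulli's inequality states that $(1-x)_+^k\ge(1-kx)_+$ for $x\ge0$ and $k\ge1$, strictly so if $k>1$ and $0<x<1$. Hence
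$$
\Big(1-\frac t4\Big)_+^{1-\alpha}\ge\Big(1-\frac{kt}4\Big)_+^{(1-\alpha)/k}.
$$
The choice $k=(1-\alpha)/\alpha$ gives $\mathcal J^*_\alpha\le\mathcal J_\alpha$, and the choice $k=2(1-\alpha)^2/\alpha$ gives $\mathcal J^*_\alpha\le\mathcal J^\flat_\alpha$. Both inequalities are strict when $\alpha<1/2$ and $0<t<4$. For $\alpha\ge1/2$, we have $\mathcal J^*_\alpha=\mathcal J_\alpha$ by definition.

Finally, $(1-x)_+^k\ge1-x$ for $x\ge0$ and $0<k\le1$. Applied to the last row of the table in Section 1, this gives $\mathcal J^*_\alpha(t)\le t/(2\alpha)$ for all $0<\alpha\le1$.
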